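# Limits of Flattening in Adversarial Training: Interpolation, Sparsity, and the Return to the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Paudice (2026) observed that during *Adversarial Training* (AT) with step size $\eta$, sharpness falls far below the *Edge-of-Stability* level $2/\eta$. They proved this for a two-parameter model. We study how far this flattening extends in linear networks under $\ell_\infty$ attacks of radius $c$. Apart from borderline cases, we show the following. (i) With one hidden unit, if the robust optimum fits some sample exactly, sharpness falls to $O(1)$ and stays there. (ii) If the optimum fits no sample and ignores some feature, the same fall is only a transient. Sharpness then grows like $\eta\sqrt t$ and reaches $2/\eta-O(1)$ after $\Theta(\eta^{-4})$ steps, and we find both leading constants. In a two-sample example, label noise of order $c^2$ raises the limiting sharpness from $O(1)$ to at least $2/\eta-O(1)$. (iii) If the ignored features are weak enough, then at any depth and width, every bounded run that stays near the optimum has limiting sharpness $\Omega(1/\eta)$.

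## 1 Introduction

Adversarial training (Goodfellow et al., 2015; Madry et al., 2018) fits a model to worst-case perturbations of its inputs. Its *sharpness* is the top eigenvalue of the loss Hessian with the perturbations held fixed. In standard training by *Gradient Descent* (GD), sharpness typically rises to $2/\eta$ and hovers there (Cohen et al., 2021).

Feng and Paudice (2026) found a different pattern in AT: an initial rise, followed by a long oscillating decline. For the Huber loss $h$ and the objective $\max_{|\delta|\le c}h((x+\delta)y)$, started at scale $\eta^{-1/2}$, they proved that the limiting sharpness is $O(\eta+c^2)$. They asked for a general mechanism behind the decline.

In a separate example, they showed that the weights of features smaller than the attack radius oscillate around zero forever. We place such features in a layered model. Their oscillation continually moves norm from the last layer to the first. This lowers sharpness while the last layer is the larger one, and raises it afterwards. Whether anything stops the transfer depends on the data.

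### 1.1 Our Contributions

**When Flattening Is Permanent.** Theorem 3.1 treats the network $a\langle\mathbf w,\mathbf x\rangle$ on general datasets, from initializations that include the scaling of Feng and Paudice. If the robust optimum fits a sample exactly, an $O(1)$ bound like theirs holds forever. Their model also fits its only sample exactly.

**A Third Stage.** If the optimum fits no sample and ignores a feature, the decline is followed by a rise to $2/\eta-O(1)$. The predictor remains nearly optimal during the whole rise. When only one feature exceeds the attack radius, Theorem 3.2 shows that this level is reached infinitely often. Corollary 3.3 gives an exact threshold between the two behaviors.

**Arbitrary Depth and Width.** Theorem 4.1 gives $\Omega(1/\eta)$ lower bounds for deep linear networks, for every $\eta\le1$ and with constants independent of the widths.

### 1.2 Related Works

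**Sharpness and Edge-of-Stability.** Ahn et al. (2023) and Damian et al. (2023) explain the level $2/\eta$ in standard training. Litman (2026) derives it for smooth losses by telescoping loss changes, a device we also use in Section 4. To our knowledge, Proposition 5.1 of Feng and Paudice (2026) is the only earlier theorem on the limiting sharpness of AT, and for AT it gives only an upper bound.

**Drift of the Layer Imbalance.** Gradient flow conserves differences of squared layer norms (Du et al., 2018), and finite steps break this law (Kunin et al., 2021). The closest argument to ours is by Josz and Lai (2022). They use the growth of this difference to prove that some spurious minima of $\ell_1$ matrix factorization are locally unstable; see also Josz (2025). We use the same quantity, but follow it until the step size is no longer small relative to the curvature. Xu et al. (2026) show that minibatch noise can favor sharp minima of deep linear networks. Their sharpness level is independent of $\eta$, and their effect is absent in full-batch GD.

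## 2 Preliminaries

### 2.1 The Adversarial Loss

Given inputs $\mathbf x_i\in\mathbb R^d$ and losses $\ell_i$, which include the labels, let
$$R(\boldsymbol\beta)=\frac1N\sum_{i=1}^N\max_{\|\boldsymbol\delta_i\|_\infty\le c}\ell_i(\langle\mathbf x_i+\boldsymbol\delta_i,\boldsymbol\beta\rangle).$$
Each $\ell_i$ is convex, and both $\ell_i$ and $\ell_i'$ are $1$-Lipschitz. Examples are the logistic loss $\ln(1+e^{-y_im})$ and the Huber loss $h(m-y_i)$, where $h(z)=z^2/2$ for $|z|\le1$ and $h(z)=|z|-1/2$ otherwise.

We use the exact attack $\boldsymbol\delta_i=c\,e_i\mathbf s$. Here $\mathbf s\in\{\pm1\}^d$ satisfies $\langle\mathbf s,\boldsymbol\beta\rangle=\|\boldsymbol\beta\|_1$, and $e_i\in\{\pm1\}$ maximizes $\ell_i(m_i)$, where
$$m_i=\langle\mathbf x_i,\boldsymbol\beta\rangle+c\,e_i\|\boldsymbol\beta\|_1 .$$
Ties may be broken arbitrarily subject to $e_i\ell_i'(m_i)\ge0$, which is automatic if $c\boldsymbol\beta\ne0$. This convention replaces the boundary-avoidance assumption of Feng and Paudice. The resulting subgradient of $R$ is
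$$\mathbf g=c\Lambda\mathbf s-\boldsymbol\xi,\qquad \Lambda=\frac1N\sum_i|\ell_i'(m_i)|,\qquad \boldsymbol\xi=-\frac1N\sum_i\ell_i'(m_i)\mathbf x_i. \tag{1}$$
It satisfies $\|\mathbf g\|\le M:=\max_i\|\mathbf x_i\|+c\sqrt d$. We also write
$$\psi=\langle\mathbf g,\boldsymbol\beta\rangle=\frac1N\sum_i\ell_i'(m_i)m_i,\qquad \chi=\frac1N\sum_i\ell_i''(m_i)m_i^2 .$$
Where $\ell_i''$ does not exist, any value in $[0,1]$ may be used.

**Assumption 2.1.** $R$ has a unique minimizer $\boldsymbol\beta^*$, and $b:=\|\boldsymbol\beta^*\|>0$. Near each value $m_i$ produced by an attack at $\boldsymbol\beta^*$, the loss $\ell_i$ is either affine or $C^3$ with $\ell_i''>0$.

This assumption is in force throughout. For the logistic loss, it implies that the data are not robustly separable. A star denotes a value at $\boldsymbol\beta^*$.

**Definition 2.2.** For $c>0$, sample $i$ is *fitted* if both signs $e_i$ are optimal at $\boldsymbol\beta^*$. The problem is

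- *interpolating* if some sample is fitted, and $\psi\ne0$ at $\boldsymbol\beta^*$ for every optimal choice of $(e_i)$;
- *sparse* if no sample is fitted, and $\sigma^2:=\sum_{j=1}^d\big((c\Lambda^*)^2-(\xi_j^*)^2\big)>0$;
- *smooth* if no sample is fitted and $\boldsymbol\beta^*$ has no zero coordinate. We also call the case $c=0$ smooth.

For the Huber loss, fitted means $\langle\mathbf x_i,\boldsymbol\beta^*\rangle=y_i$. For the logistic loss, no sample is ever fitted. When no sample is fitted, optimality gives $|\xi_j^*|\le c\Lambda^*$, with equality wherever $\beta_j^*\ne0$. The three cases therefore omit only borderline equalities: $\psi=0$ for some optimal attack on a fitted sample, or $|\xi_j^*|=c\Lambda^*$ at every zero coordinate.

### 2.2 Networks and Sharpness

A linear network with weights $W=(W_1,\dots,W_L)$ computes $\langle\boldsymbol\beta(W),\mathbf x\rangle$, where $\boldsymbol\beta(W)=(W_L\cdots W_1)^\top$. Let $R_t$ be the loss with the attack frozen at $\boldsymbol\beta_t$, and let $F_t=R_t\circ\boldsymbol\beta$. GD and its sharpness are
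$$W(t+1)=W(t)-\eta\nabla F_t(W(t)),\qquad \lambda_t=\lambda_{\max}\big(\nabla^2F_t(W(t))\big).$$
Following Feng and Paudice, the *limiting sharpness* is $\lambda_\infty=\limsup_t\lambda_t$. Unmarked norms are Euclidean or Frobenius norms.

## 3 Evolution of Sharpness with One Hidden Unit

In this section $\boldsymbol\beta=a\mathbf w$ with $a\in\mathbb R$, and $Q=\|\mathbf w\|^2-a^2$ is the *imbalance*. Fix $K\ge1$ and consider any initialization with
$$a_0>0,\qquad r^2:=-Q_0\ge1,\qquad a_0^2\le K\min\{r^2,1/\eta\}. \tag{2}$$
The initialization of Feng and Paudice corresponds to $r^2=(2+\delta)/\eta$. Asymptotic notation refers to $\eta\to0$. Constants depend only on the data, the losses, $c$ and $K$. Proofs are in Appendix B.

**Theorem 3.1.** *For all sufficiently small $\eta$, every run from (2) satisfies the following.*

*(i) If the problem is smooth and $r\le K$, then $Q_t=Q_0+o(1)$ and $\lambda_t=O(1)$ for all $t$.*

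*(ii) If the problem is interpolating or sparse, there are times $t_1=O(1/\eta)$ and $t_2=\Theta(\eta^{-2}\ln 2r)$ such that $|Q_t|$ decreases geometrically on $[t_1,t_2]$ from $(1-o(1))r^2$ to $\Theta(1)$. On this interval $\lambda_t=O(|Q_t|)$. If all $\ell_i''$ are positive and continuous, then $\lambda_t=\Theta(|Q_t|)$.*

*(iii) If the problem is interpolating, then $\boldsymbol\beta_t=\boldsymbol\beta^*+o(1)$ and $\lambda_t=O(1)$ for all $t\ge t_2$.*

*(iv) If the problem is sparse, then for some constant $D$, the first time $T\ge t_2$ with $\lambda_T>2/\eta-D$ satisfies*
$$T=\frac{(2+o(1))\,b^2}{(\chi^*\sigma)^2\,\eta^4}.$$
*Uniformly for $t_2\le t\le T$, we have $\boldsymbol\beta_t=\boldsymbol\beta^*+o(1)$ and*
$$\lambda_t=(1+o(1))\,\frac{\chi^*\sigma}{b}\,\eta\sqrt{2(t-t_2)}+O(1).$$

Part (ii) does not distinguish the two nonsmooth cases. Observing a decline from order $1/\eta$ to order $1$ therefore does not determine the later behavior. Parts (i) and (iv) also show that AT can cause sharpening: from an initialization of constant size, standard training stays flat while AT reaches the edge of stability.

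The next result continues the run past time $T$. It covers data with one feature above the attack radius, as in the optimization example of Feng and Paudice.

**Theorem 3.2.** *Suppose the problem is sparse and $|x_{ij}|<c$ for all $i$ and all $j\ge2$. For sufficiently small $\eta$, every run from (2) satisfies*
$$\lambda_\infty\ge 2/\eta-D.$$
*Moreover, $\lambda_t=\Omega(1/\eta)$ for all $t$ outside a set of upper density $O(\eta^2)$.*

**Corollary 3.3.** *Take the Huber loss, inputs $\mathbf x_1=\mathbf x_2=(1,0)$ and labels $1\pm\Delta$, with $0<c\le1/4$ and $0<\Delta\le1/2$. Let $\Delta_c=c^2/(1-c+c^2)$. For sufficiently small $\eta$, every run from (2) satisfies*
$$\lambda_\infty=O(1)\quad\text{if }\Delta<\Delta_c,\qquad\qquad \lambda_\infty\ge\frac2\eta-O(1)\quad\text{if }\Delta>\Delta_c.$$

Thus the bound of Feng and Paudice does not extend to this three-parameter model with the same loss.

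**Proof Overview of Theorem 3.1.** One step changes the imbalance by exactly
$$\eta^2a^2(\|\mathbf g\|^2-u^2),\qquad u:=\psi/a^2.$$
In both nonsmooth cases $\|\mathbf g\|$ is bounded below, so a negative imbalance decays. This is the flattening stage.

At a fitted sample, the attack can push the prediction either way, and $|\psi|$ is bounded below too. The term $u^2$ then stops $Q$ at a constant value.

In the sparse case, $\psi$ is Lipschitz near $\boldsymbol\beta^*$ although $\mathbf g$ jumps. We show that $u_{t+1}=(1-\eta S_t)u_t+O(\eta)$, where $S_t=\lambda_t-O(1)$. Hence $u$ stays small, and $Q$ keeps growing, until the sharpness is within a constant of $2/\eta$. Summation by parts shows that $\|\mathbf g\|^2$ has time average $\sigma^2$, which gives the growth law.

## 4 Lower Bounds for Arbitrary Depth and Width

For a sparse problem, let $Z=\{j:\beta_j^*=0\}$ and
$$\theta=\max_{j\in Z}\frac{|\xi_j^*|}{c\Lambda^*}\le\max_{i,\ j\in Z}\frac{|x_{ij}|}{c}.$$
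Let $\bar\lambda_t$ be the maximum of $\lambda_{\max}(\nabla^2F_t)$ on the segment from $W(t)$ to $W(t+1)$.

**Theorem 4.1.** *Suppose the problem is sparse and $\theta<1-1/L$. For every $\delta>0$ there are $\varepsilon,k_1,C>0$, independent of the widths, with the following property. Let $\eta\le1$, and suppose that $\|\boldsymbol\beta_t-\boldsymbol\beta^*\|\le\varepsilon$ and $\|W(t)\|\le B$ for $0\le t\le n$, where $n>CB^4/\eta^2$. Then:*

*(i) $\displaystyle\max_{t<n}\lambda_t\ge k_1/\eta$.*

*(ii) $\displaystyle\max_{t<n}\bar\lambda_t\ge\frac2\eta\Big(1-\frac1{L(1-\theta)}-\delta\Big)$.*

*(iii) If $L=2$, then $\displaystyle\max_{t<n}\lambda_t\ge\frac2\eta\Big(\frac{1-2\theta}{1-\theta}-\delta\Big)$.*

The theorem applies to every window of a run. Any bounded run that eventually stays within $\varepsilon$ of the optimum therefore has $\lambda_\infty\ge k_1/\eta$. If the ignored features vanish on the data and $L=2$, it has $\lambda_\infty\ge2(1-\delta)/\eta$ at every width.

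The window length is optimal for $L=2$. For $1\ll B\ll\eta^{-1/2}$, the run in Theorem 3.1(iv) has norm at most $B$ and sharpness $o(1/\eta)$ for $\Theta(B^4/\eta^2)$ steps.

**Proof Overview of Theorem 4.1.** At low sharpness, all $L$ layers lower the frozen loss, and on a bounded run their accumulated squared gradients are nearly equal. Near the optimum, the adversary must recover this whole decrease by changing its attack. It can do so only through the coordinates in $Z$. An identity for the corresponding columns of $W_1$ limits its gain to $1/(1-\theta)$ times the contribution of a single layer. This is too little when $L(1-\theta)>1$. The proof is in Appendix C.

## 5 Conclusion and Future Direction

With one hidden unit, one drift of the layer imbalance produces both flattening and sharpening, and a fitted sample is what makes the flattening permanent. A general explanation of flattening in AT must therefore use more than the min-max structure.

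These results do not conflict with the experiments of Feng and Paudice, which concern nonlinear networks over finite horizons. We have not shown that sharpness converges after reaching the edge of stability, or that the constants in Theorem 4.1 are optimal. Whether the third stage occurs in adversarially trained nonlinear networks is also open.

# Supplementary Materials

A superscript $+$ denotes the value at the next step.

## A More Background

**Lemma A.1.**

*(a) For each $\varepsilon>0$ there is $\mu_\varepsilon>0$ such that $R(\boldsymbol\beta)-R^*\ge\mu_\varepsilon\|\boldsymbol\beta-\boldsymbol\beta^*\|$ whenever $\|\boldsymbol\beta-\boldsymbol\beta^*\|\ge\varepsilon$. With $\mu=\mu_1$, we have $\psi\ge\mu\|\boldsymbol\beta\|-O(1)$ everywhere.*

*(b) In the interpolating case, $|\psi|$ is bounded below near $\boldsymbol\beta^*$. In the interpolating and sparse cases, there is $\kappa>0$ with $\|\mathbf g\|\ge\kappa$ everywhere.*

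*(c) In the sparse case, $\psi^*=0$ and $\chi^*>0$. There is $\varepsilon_0\in(0,b/4)$ such that, within distance $2\varepsilon_0$ of $\boldsymbol\beta^*$, the signs $e_i$ are constant, each $\ell_i$ is $C^3$ near $m_i$, the functions $\psi,\chi,\Lambda,\boldsymbol\xi$ are Lipschitz, and $\chi\ge\chi^*/2$.*

*Proof.* (a) The first claim follows from convexity, since $R-R^*$ has a positive minimum on the sphere of radius $\varepsilon$ around $\boldsymbol\beta^*$. The second follows from $\psi\ge R(\boldsymbol\beta)-R(\mathbf 0)$.

(b) Signs $e_i$ that are optimal close to $\boldsymbol\beta^*$ are also optimal at $\boldsymbol\beta^*$. In the interpolating case, continuity then bounds $|\psi|$, and hence $\|\mathbf g\|$, from below on a small ball. In the sparse case some $j$ has $|\xi_j^*|<c\Lambda^*$, and $|g_j|\ge c\Lambda-|\xi_j|$ is bounded below on a small ball. Outside a ball of radius $\varepsilon$, convexity and (a) give $\|\mathbf g\|\ge\mu_\varepsilon$.

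(c) The derivative of $\rho\mapsto R(\rho\boldsymbol\beta^*)$ at $1$ is $\psi^*$, so $\psi^*=0$. If $\chi^*=0$, then for each $i$ either $m_i^*=0$ or $\ell_i$ is affine near $m_i^*$. This function of $\rho$ would then be constant near $1$, contradicting uniqueness. The remaining claims follow from continuity and Assumption 2.1. ∎

## B Proofs in Section 3

The updates are $a^+=a-\eta\langle\mathbf g,\mathbf w\rangle$ and $\mathbf w^+=\mathbf w-\eta a\mathbf g$. Expanding the squares gives
$$Q^+-Q=\eta^2\big(a^2\|\mathbf g\|^2-\langle\mathbf g,\mathbf w\rangle^2\big). \tag{3}$$
For $a\ne0$, put $u=\psi/a^2$ and $S=\chi/a^2$. Then
$$a^+=(1-\eta u)a,\qquad \boldsymbol\beta^+=(1-\eta u)(\boldsymbol\beta-\eta a^2\mathbf g),\qquad Q^+-Q=\eta^2a^2(\|\mathbf g\|^2-u^2). \tag{4}$$

Let $H=\nabla^2R_t(\boldsymbol\beta_t)$, so that $0\preceq H\preceq M^2I$. The Hessian of $F_t$ is $J^\top HJ$ with $J=[\mathbf w,\ aI]$, plus an off-diagonal term of operator norm $\|\mathbf g\|$. Its diagonal blocks are $S=\mathbf w^\top H\mathbf w$ and $a^2H$. Hence
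$$\max\{S,\ a^2\|H\|_{\rm op}\}\le\lambda\le S+M^2a^2+M,\qquad S\le M^2\|\mathbf w\|^2. \tag{5}$$

### B.1 The Flattening Stage

**Lemma B.1.** *There are a constant $B_2$ and a time $t_1=O(1/\eta)$ such that $|Q_t|=(1-O(\eta))r^2$ and $a_t\le a_0$ for $t\le t_1$. From $t_1$ on, as long as $Q$ remains negative, we have $a_t>0$, $\|\boldsymbol\beta_t\|\le B_2$ and $a_t^2\le|Q_t|+B_2$.*

*Proof.* While $Q<0$ we have $|u|\le M$, so $a$ stays positive. By (3),
$$\eta^2\|\mathbf g\|^2|Q|\le Q^+-Q\le\eta^2M^2a^2. \tag{6}$$
Suppose inductively that $\eta a^2\le K+1$. We have
$$\|\mathbf w^+\|^2=\|\mathbf w\|^2-2\eta\psi+\eta^2a^2\|\mathbf g\|^2.$$
By Lemma A.1(a), there is a constant $B_1$ such that $\|\boldsymbol\beta\|>B_1$ implies $\psi>0$ and $\|\mathbf w^+\|^2\le\|\mathbf w\|^2-\eta\mu a\|\mathbf w\|$. In that case $a$ decreases, and $\|\mathbf w\|$ decreases by at least $\eta\mu a/2$.

If instead $\|\boldsymbol\beta\|\le B_1$, then $\|\mathbf w\|^2\le B_1$ and $a^2\le r^2+B_1$. By (4), $\eta(a^+)^2\le K+1$ and
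$$\|\boldsymbol\beta^+\|\le B_2:=2\big(B_1+(K+1)M\big).$$
This closes the induction. It also shows that $\|\mathbf w_t\|^2\le\|\boldsymbol\beta_t\|\le B_2$ from the first time $t_1$ with $\|\boldsymbol\beta_{t_1}\|\le B_1$.

Up to $t_1$ we have $a\le a_0\le\sqrt K\,r$. By (6), during the first $O(1/\eta)$ of these steps, $|Q|=(1-O(\eta))r^2$ and so $a\ge r/2$. Since $\|\mathbf w_0\|\le\sqrt K\,r$, we get $t_1\le1+4\sqrt K/(\mu\eta)$. ∎

*Proof of Theorem 3.1(ii).* Let $t_2$ be the first time with $Q\ge-1/2$. By (6) and Lemmas A.1(b) and B.1, each step in $[t_1,t_2)$ multiplies $|Q|$ by $1-\Theta(\eta^2)$. This gives the value of $t_2$, and (5) gives $\lambda_t=O(|Q_t|)$.

Suppose the $\ell_i''$ are positive and continuous. They are then bounded below at the bounded arguments $m_i$. Since $|\ell_i'|\le1$,
$$\frac1N\sum_i\Big\langle\mathbf x_i+\boldsymbol\delta_i,\frac{\mathbf g}{\|\mathbf g\|}\Big\rangle^2\ge\|\mathbf g\|^2\ge\kappa^2.$$
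Thus $\|H\|_{\rm op}=\Omega(1)$, and (5) gives $\lambda_t=\Omega(|Q_t|)$. ∎

### B.2 Bounded Imbalance

**Lemma B.2.** *Fix $Q_1\ge1$ and $\varepsilon>0$, and let $\eta$ be sufficiently small. Suppose that $a>0$, $\|\boldsymbol\beta\|\le B_2$ and $-Q_1\le Q\le-1/4$ at time $t_0$ and during the preceding $\lceil\eta^{-3/2}\rceil$ steps. Then $a_t>0$ and $\|\boldsymbol\beta_t-\boldsymbol\beta^*\|\le\varepsilon$ from $t_0$ up to and including the first later time with $|Q_t|>Q_1$.*

*Proof.* We may assume $\varepsilon<b/2$. We first prove a claim for any compact $\mathcal K\subset\{a>0\}$. There is $\tau$ such that, for small $\eta$, any $\lceil\tau/\eta\rceil$ consecutive steps in $\mathcal K$ end with $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le\varepsilon$.

Suppose that for a given $\tau$ this fails along a sequence $\eta\to0$. Interpolate the iterates linearly with time step $\eta$. A subsequence converges uniformly on $[0,\tau]$, and its piecewise constant subgradients converge weakly in $L^2$ to some $\mathbf g(\cdot)$. The integrated subgradient inequality passes to the limit. Hence, almost everywhere,
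$$\mathbf g\in\partial R(\boldsymbol\beta),\qquad \dot{\boldsymbol\beta}=-(a^2I+\mathbf w\mathbf w^\top)\mathbf g.$$
For a finite convex $R$, a Lipschitz curve $\boldsymbol\beta$ and an $L^2$ selection $\mathbf g\in\partial R(\boldsymbol\beta)$, the derivative of $R\circ\boldsymbol\beta$ is $\langle\mathbf g,\dot{\boldsymbol\beta}\rangle$ almost everywhere (Brézis, 1973, Lemma 3.3). Since $R-R^*\le\|\mathbf g\|\|\boldsymbol\beta-\boldsymbol\beta^*\|$, this derivative is at most $-(R-R^*)^2/C_{\mathcal K}$, where $C_{\mathcal K}$ is independent of $\tau$. Therefore $R(\boldsymbol\beta(\tau))-R^*\le C_{\mathcal K}/\tau$. For $\tau>C_{\mathcal K}/(\varepsilon\mu_\varepsilon)$, this contradicts Lemma A.1(a) and proves the claim.

Now let $\mathcal K$ contain the compact set in the hypothesis and a neighborhood of the compact set
$$\mathcal K_0=\{a>0,\ |Q|\le Q_1,\ \|\boldsymbol\beta-\boldsymbol\beta^*\|\le b/2\}.$$
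A step from $\mathcal K_0$ has length $O(\eta)$, so it ends in $\mathcal K$. The lemma follows from the claim by induction on $t$. ∎

Lemma B.2 applies at $t_0=t_2$, because $t_2-t_1=\Omega(\eta^{-2})$ and $|Q|$ changes by a factor $1-O(\eta^2)$ per step.

*Proof of Theorem 3.1(iii).* Near $\boldsymbol\beta^*$ we have $|\psi|=\Omega(1)$, and $a^2\le\|\boldsymbol\beta\|^2/Q$ when $Q>0$. By (4), there is a constant $Q_2>0$ such that $Q$ decreases whenever $Q\ge Q_2$. It increases when negative, and it changes by $O(\eta^2)$ per step while bounded. Apply Lemma B.2 with $Q_1=Q_2+1$. Then $|Q|$ never exceeds $Q_1$, and (5) gives $\lambda_t=O(1)$. ∎

*Proof of Theorem 3.1(i).* Up to $t_0=t_1+\lceil\eta^{-3/2}\rceil$, Lemma B.1 and (6) give bounded weights and $Q_t=Q_0+O(\sqrt\eta)$. Apply Lemma B.2 with $Q_1=K^2+1$.

While $|Q|\le Q_1$, the later iterates lie in a compact set near which $R(a\mathbf w)$ has a Lipschitz gradient. The descent lemma gives $\eta\sum_{t\ge t_0}\|\nabla F_t\|^2=O(1)$ over these steps. By (3), $Q$ changes by only $O(\eta)$ in total. So $|Q|$ never exceeds $Q_1$, and (5) finishes the proof. ∎

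### B.3 The Sharpening Stage

From now on the problem is sparse. Suppose that $0<a\le1$, $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le\varepsilon_0$, $k:=\eta/a^2=O(1)$, and $k|\psi|$ is below a small constant. The function $\rho\mapsto\psi(\rho\boldsymbol\beta)$ is $C^2$ near $1$, with derivative $\psi+\chi$ at $1$. By (4), $\boldsymbol\beta^+=(1-k\psi)\boldsymbol\beta+O(\eta a^2)$. Since $\psi$ is Lipschitz,
$$\psi^+=(1-k\chi)\psi+O(k\psi^2+\eta a^2). \tag{7}$$

If $S\le2/\eta$ and $|u|\le2M$, the conditions on $k$ and $k\psi=\eta u$ hold. Dividing (7) by $(a^+)^2$ gives $u^+=(1-\eta S)u+O(\eta)$. Thus there is a constant $C_1>0$ such that, for any $E>0$,
$$E\le S\le\frac2\eta-E\quad\Longrightarrow\quad |u^+|-\frac{C_1}E\le(1-\eta E)\Big(|u|-\frac{C_1}E\Big). \tag{8}$$
We set $D=4C_1/\kappa$.

**Lemma B.3.** *For each $\varepsilon\in(0,\varepsilon_0]$ there are $\varepsilon'\in(0,\varepsilon/2)$ and $Q_1$ such that the following holds for small $\eta$. Suppose that at time $t_0$,*
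$$a>0,\qquad Q\ge Q_1,\qquad \|\boldsymbol\beta-\boldsymbol\beta^*\|\le\varepsilon',\qquad |u|\le2M.$$
*Then there is a first time $T\ge t_0$ with $\lambda_T>2/\eta-D$. On $[t_0,T]$ we have $\|\boldsymbol\beta_t-\boldsymbol\beta^*\|\le\varepsilon$ and $Q_t\ge Q_{t_0}-1$. If $|u_{t_0}|\le\kappa/2$, then $|u_t|\le\kappa/2$ on $[t_0,T]$.*

*Proof.* Let $\boldsymbol\omega=\boldsymbol\beta/\|\boldsymbol\beta\|$ and $V=b-\langle\boldsymbol\omega,\boldsymbol\beta^*\rangle\ge0$. A point near $\boldsymbol\beta^*$ with $V=\psi=0$ minimizes $R$ on the ray through $\boldsymbol\beta^*$, so it equals $\boldsymbol\beta^*$. By compactness there is $\nu>0$ such that
$$\text{no point with }\varepsilon/2\le\|\boldsymbol\beta-\boldsymbol\beta^*\|\le\varepsilon\text{ has both }V\le\nu\text{ and }|\psi|\le\nu. \tag{9}$$
Choose $\varepsilon'$ so that $V\le\nu$ on the $\varepsilon'$-ball.

Suppose $\boldsymbol\beta$ is in the $\varepsilon$-ball, $0<a\le1$ and $|u|\le2M$. By (4), $\boldsymbol\omega^+$ is the direction of $\boldsymbol\beta-\eta a^2\mathbf g$. Convexity gives $\langle\mathbf g,\boldsymbol\beta^*\rangle\le\psi-(R-R^*)$, and $|\psi|\le2Ma^2$. Therefore
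$$V^+-V=\frac{\eta a^2}{\|\boldsymbol\beta\|}\Big(\langle\mathbf g,\boldsymbol\beta^*\rangle-\langle\mathbf g,\boldsymbol\omega\rangle\langle\boldsymbol\omega,\boldsymbol\beta^*\rangle+O(\eta a^2)\Big)\le-\frac{\eta a^2}{\|\boldsymbol\beta\|}\big(R-R^*-O(a^2)\big).$$

Recall that $a^2\le\|\boldsymbol\beta\|^2/Q$. Choose $Q_1$ so large that, in the $\varepsilon$-ball, $Q\ge Q_1-1$ implies all of the following: $a\le1$, $S\ge D$, $2Ma^2\le\nu$, and the last display is nonpositive whenever $V\ge\nu/2$.

We show by induction that, up to time $T$,
$$a>0,\quad \|\boldsymbol\beta-\boldsymbol\beta^*\|<\varepsilon/2,\quad V\le\nu,\quad |u|\le2M,\quad Q\ge Q_{t_0}-1.$$
Before $T$, (5) gives $S\le2/\eta-D$, so $a^2=\Omega(\eta)$ and (8) applies with $E=D$. It preserves $|u|\le2M$ and $|u|\le\kappa/2$, and it establishes the latter bound within $O(1/\eta)$ steps. Those first steps change $Q$ by $O(\eta)$ in total. Every later step satisfies
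$$Q^+-Q\ge\tfrac34\kappa^2\eta^2a^2=\Omega(\eta^3). \tag{10}$$
By (4), $a$ stays positive, and $\boldsymbol\beta$ and $V$ change by $O(\eta)$ per step. Since $V$ cannot increase when $V\ge\nu/2$, the bound $V\le\nu$ persists. Finally $|\psi^+|\le2M(a^+)^2\le\nu$, so (9) keeps $\boldsymbol\beta^+$ in the $\varepsilon/2$-ball. This completes the induction.

Before $T$ we have $Q\le\|\boldsymbol\beta\|^2/a^2=O(1/\eta)$. By (10), $T$ is finite. ∎

*Proof of Theorem 3.1(iv).* Fix a small $\varepsilon$. The $O(\cdot)$ constants below do not depend on it. Take $Q_1$ from Lemma B.3, enlarged so that $Q\ge Q_1$ implies $S\ge1/\varepsilon$ in the $\varepsilon$-ball.

By Lemma B.2, from $t_2$ until $|Q|$ exceeds $Q_1$ we have $\boldsymbol\beta=\boldsymbol\beta^*+o(1)$, and hence $u=o(1)$. By (4), $Q$ increases past $Q_1$, and then Lemma B.3 applies. So on all of $[t_2,T]$, $Q$ is increasing and $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le\varepsilon$.

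Let $T'$ be the first time after $t_2$ with $S>2/\eta-1/\varepsilon$. By (5), $T'\le T$. Applying (8) with $E=1/\varepsilon$ once $Q\ge Q_1$, we get $u=O(\varepsilon)$ on $[t_2,T']$. By (1), $\|\mathbf g+\boldsymbol\xi^*\|^2=d(c\Lambda^*)^2+O(\varepsilon)$. Hence on this interval
$$\|\mathbf g\|^2-u^2=\sigma^2-2\langle\mathbf g,\boldsymbol\xi^*\rangle+O(\varepsilon).$$

Let $P(Q)=\big(Q+\sqrt{Q^2+4b^2}\big)/2$, the value of $\|\mathbf w\|^2$ when $\|\boldsymbol\beta\|=b$, and write $P_t=P(Q_t)$. Then
$$P_t=Q_t+O(1),\qquad \|\mathbf w_t\|^2=(1+O(\varepsilon))P_t,\qquad a_t^2=(1+O(\varepsilon))\,b^2/P_t.$$
Put $\Phi(Q)=\int_0^QP=Q^2/2+O(1+|Q|)$. By (4),
$$\Phi(Q_{t+1})-\Phi(Q_t)=\eta^2b^2\big(\sigma^2-2\langle\mathbf g_t,\boldsymbol\xi^*\rangle+O(\varepsilon)\big). \tag{11}$$

The update of $\mathbf w$ gives
$$\mathbf g_t=-\frac{\sqrt{P_t}}{\eta b}(\mathbf w_{t+1}-\mathbf w_t)+O(\varepsilon).$$
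Since $P_t$ is increasing, summation by parts yields
$$\Big\|\sum_{i=t_2}^{t-1}\sqrt{P_i}\,(\mathbf w_{i+1}-\mathbf w_i)\Big\|\le2\sqrt{P_t}\max_{t_2\le i\le t}\|\mathbf w_i\|=O(P_t).$$
Summing (11), we obtain $Q_t^2=(2+O(\varepsilon))\,b^2\sigma^2\eta^2(t-t_2)+O(1+|Q_t|)$. Thus, for $t\le T'$,
$$Q_t=(1+O(\varepsilon))\,b\sigma\eta\sqrt{2(t-t_2)}+O(1). \tag{12}$$

By (5), $\lambda_t=(1+O(\varepsilon))\chi^*Q_t/b^2+O(1)$ on $[t_2,T]$. So both $Q_{T'}$ and $Q_T$ equal $(2+O(\varepsilon))b^2/(\chi^*\eta)$. By (10), $T-T'=O(\varepsilon\eta^{-4})$, and (12) extends to $[t_2,T]$. As $\varepsilon$ is arbitrary, the formula for $\lambda_t$ follows. Evaluating it at $T$ and using $t_2=o(\eta^{-4})$ gives the formula for $T$. ∎

### B.4 Proof of Theorem 3.2

We have $\Lambda\ge\|\mathbf g\|/M\ge\kappa/M$ everywhere. By (1) and $|x_{ij}|<c$, there is $\nu>0$ such that $s_jg_j\ge\nu$ for all $j\ge2$ and all $\boldsymbol\beta$. In particular $\beta_j^*=0$ for $j\ge2$. After changing the sign of the first feature if necessary, $\boldsymbol\beta^*=(b,0,\dots,0)$.

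Take $\varepsilon'$ from Lemma B.3 with $\varepsilon=\varepsilon_0$. Choose sufficiently small constants $\zeta,k_0>0$, and then take $\eta$ small. Write $v=w_1$, $q=k_0/\eta$ and
$$\mathcal C=\{v>0,\ |a|\le\zeta v,\ |w_j|\le\zeta v\text{ for all }j\ge2\}.$$
On $\mathcal C$, the quantities $Q$, $v^2$ and $\|\mathbf w\|^2$ are within a factor $2$ of each other. By (5),
$$\|\boldsymbol\beta-\boldsymbol\beta^*\|\le\varepsilon_0,\quad Q\ge0,\quad\lambda>2/\eta-D\quad\Longrightarrow\quad Q>4q. \tag{13}$$
At the time $T$ of Theorem 3.1(iv), the iterate is therefore in $\mathcal C$ and has $Q>4q$.

**Step 1: a step from $\mathcal C$ with $Q\ge q$ ends in $\mathcal C$.** We have $v^+\ge v-\eta M|a|$. For $j\ge2$, the update of $w_j$ is directed toward zero. Taking $\zeta M\le\nu$, we get
$$|w_j^+|\le\max\{|w_j|-\eta\nu|a|,\ \eta M|a|\}\le\zeta v^+.$$

Also $|a^+-a|\le2\eta Mv$, which gives $|a^+|\le\zeta v^+$ when $|a|\le\zeta v/2$. Otherwise $\|\boldsymbol\beta\|\ge\zeta v^2/2$ is large, so $\psi\ge\mu\|\boldsymbol\beta\|/2$. Then $|a|$ decreases by $\eta\psi/|a|\ge\eta\mu v/2$, while $\zeta v$ decreases by at most $\eta M\zeta^2v$. Again $|a^+|\le\zeta v^+$.

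**Step 2: the sign of $\langle\mathbf g,\mathbf w\rangle$.** Consider a point of $\mathcal C$ with $\|\boldsymbol\beta-\boldsymbol\beta^*\|\ge\varepsilon'$. Since $\boldsymbol\beta=\beta_1\mathbf w/v$, convexity gives
$$(\beta_1-b)\frac{\langle\mathbf g,\mathbf w\rangle}v\ge R(\boldsymbol\beta)-R(b\mathbf w/v)\ge\mu_{\varepsilon'}\|\boldsymbol\beta-\boldsymbol\beta^*\|-Mb\zeta\sqrt d\ge\frac{\mu_{\varepsilon'}}2\|\boldsymbol\beta-\boldsymbol\beta^*\|.$$
So $\langle\mathbf g,\mathbf w\rangle$ has the sign of $\beta_1-b$, and $|\langle\mathbf g,\mathbf w\rangle|\ge\mu_{\varepsilon'}v/2>2M|a|$.

Call a time *calm* if $|\langle\mathbf g,\mathbf w\rangle|\le2M|a|$. We have just shown that a calm iterate in $\mathcal C$ has $\|\boldsymbol\beta-\boldsymbol\beta^*\|<\varepsilon'$. If it also has $Q\ge q$, it satisfies the hypotheses of Lemma B.3.

Next, suppose an iterate in $\mathcal C$ is not calm and has $q\le Q\le4q$. We claim that $\langle\mathbf g,\mathbf w\rangle$ keeps its sign at the next step. Note that $\|\boldsymbol\beta^+-\boldsymbol\beta\|=O(k_0)$.

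- If $\|\boldsymbol\beta-\boldsymbol\beta^*\|\ge\varepsilon_0$, then $|\beta_1-b|\ge\varepsilon_0/2$. Both iterates lie outside the $\varepsilon'$-ball, and $\beta_1-b$ keeps its sign.
- Otherwise $a,a^+>0$ and $k=O(k_0)$. By (7), $\psi^+=(1+O(k_0))\psi+O(\eta a^2)$. Since $|\psi|>2Ma^2$, the sign of $\psi=a\langle\mathbf g,\mathbf w\rangle$ is preserved.

**Step 3: $Q_t\ge q$ for all $t\ge T$.** Suppose not. Let $t''$ be the first time after $T$ with $Q<q$, and let $t'-1$ be the last earlier time with $Q>4q$. The iterates remain in $\mathcal C$ through $t''$. There $|Q^+-Q|=O(\eta^2Q)$, so $Q_{t'}\ge3q$.

Let $t_0$ be the first calm time in $[t',t'')$, or $t''$ if there is none. By Step 2, $a$ is monotone on $[t',t_0]$. Hence (3) gives
$$Q_{t'}-Q_{t_0}\le\sum_{t=t'}^{t_0-1}(a_{t+1}-a_t)^2\le O(\eta\sqrt q)\,|a_{t_0}-a_{t'}|=O(\eta q).$$
Thus $Q_{t_0}\ge2q$, so $t_0<t''$ and $t_0$ is calm. By Lemma B.3 and (13), $Q$ then exceeds $4q$ before it can fall below $q$. This contradicts the choice of $t'$.

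**Step 4: conclusion.** The run stays in $\mathcal C$ with $Q\ge q$ forever. By (3), for every $n\ge T$,
$$\sum_{t=T}^{n}\big(\langle\mathbf g_t,\mathbf w_t\rangle^2-M^2a_t^2\big)\le Q_T/\eta^2. \tag{14}$$
When $\|\boldsymbol\beta_t-\boldsymbol\beta^*\|\ge\varepsilon'$, the summand is $\Omega(1/\eta)$ by Step 2. At all other times $a_t^2=O(\eta)$, so the summand is at least $-O(\eta)$ and $\lambda_t\ge S_t=\Omega(1/\eta)$. Times of the first kind therefore have upper density $O(\eta^2)$.

Suppose there were only finitely many calm times. Then $Q$ would eventually decrease, and so be bounded. This would bound $a_t$ away from zero whenever $\|\boldsymbol\beta_t-\boldsymbol\beta^*\|<\varepsilon'$. All late summands in (14) would then exceed a fixed positive number, which is impossible. So there are infinitely many calm times. By Lemma B.3, at or after each of them there is a time with $\lambda_t>2/\eta-D$. ∎

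### B.5 Proof of Corollary 3.3

Here $R(\boldsymbol\beta)=\frac12\sum_ih(|\beta_1-y_i|+c\|\boldsymbol\beta\|_1)$. This is strictly increasing in $|\beta_2|$, so we set $\beta_2=0$. For $\beta_1\in(1-\Delta,1+\Delta)$, as long as both arguments of $h$ are below $1$, the derivative in $\beta_1$ is
$$(1+c^2)\beta_1-(1-c\Delta).$$
At $\beta_1=1-\Delta$ this expression equals $c^2-(1-c+c^2)\Delta$.

Suppose $\Delta<\Delta_c$. Since $\Delta_c\le1/13$, both arguments are below $1$ at $\beta_1=1-\Delta$. The right derivative there is positive and the left derivative is negative. So $(1-\Delta,0)$ is the unique minimizer, and it fits one sample. The two values of $\psi$ are $1-\Delta$ times these one-sided derivatives, and are nonzero. The problem is interpolating, and Theorem 3.1(iii) applies.

Suppose $\Delta>\Delta_c$. The displayed expression vanishes at $b=(1-c\Delta)/(1+c^2)\in(1-\Delta,1)$. The arguments of $h$ there are $(1\pm c)(c+\Delta)/(1+c^2)\in(0,1)$. So $(b,0)$ is the unique minimizer, it fits no sample, and $\sigma=c\Lambda^*>0$. The problem is sparse, and Theorem 3.2 applies. ∎

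## C Proofs in Section 4

Constants in this appendix may depend on $L$ and $\delta$, but not on $\eta$, $B$ or the widths. We may assume that $\delta$ is small enough for the bounds in (ii) and (iii) to be positive. Since $b/2\le\|\boldsymbol\beta_t\|\le B^L$, the number $B$ is bounded below.

Write $A_l=W_L\cdots W_{l+1}$, a row vector, and $V_l=W_{l-1}\cdots W_1$. The gradient in layer $l$ is $G_l=A_l^\top(V_l\mathbf g)^\top$, with norm $\gamma_l=\|A_l\|\|V_l\mathbf g\|$. Let $\mathcal D_t=R(\boldsymbol\beta_t)-R_t(\boldsymbol\beta_{t+1})$ be the decrease of the frozen loss.

### C.1 The Adversary's Gain

**Lemma C.1.** *Fix $p_1,\dots,p_L\in[0,1]$ with $\sum_lp_l>1/(1-\theta)$, and let $\varepsilon$ be sufficiently small. Suppose that $\|\boldsymbol\beta_t-\boldsymbol\beta^*\|\le\varepsilon$ and $\|W(t)\|\le B$ for $t\le n$, and that $\mathcal D_t\ge\eta\sum_lp_l\gamma_{l,t}^2$ for $t<n$. Then $n=O(B^4/\eta^2)$.*

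*Proof.* Let $X_l=\sum_{t<n}\gamma_{l,t}^2$. Since $\langle W_l,G_l\rangle=\psi$ for every $l$,
$$\|W_l^+\|^2-\|W_l\|^2=-2\eta\psi+\eta^2\gamma_l^2.$$
Summing over time and comparing layers gives $|X_l-X_1|\le2B^2/\eta^2$.

The inner product of the $j$-th columns of $W_1$ and $G_1$ is $g_j\beta_j$. The same expansion for the columns in $Z$ gives
$$2\sum_{t<n}\sum_{j\in Z}g_{t,j}\beta_{t,j}\le\eta X_1+B^2/\eta. \tag{15}$$

Near $\boldsymbol\beta^*$, the signs $e_i$ and the signs $s_j$ with $j\notin Z$ are constant. For $j\in Z$, (1) gives $g_j\beta_j\ge(1-\theta')c\Lambda|\beta_j|\ge0$, where $\theta'=\theta+O(\varepsilon)$. By convexity of the $\ell_i$,
$$R(\boldsymbol\beta_{t+1})-R_t(\boldsymbol\beta_{t+1})\le c\Lambda_{t+1}\langle\mathbf s_{t+1}-\mathbf s_t,\boldsymbol\beta_{t+1}\rangle\le\frac2{1-\theta'}\sum_{j\in Z}g_{t+1,j}\beta_{t+1,j}.$$
Sum this over $t<n$ and use (15). The boundary terms are $O(1)$, so
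$$\eta\sum_lp_lX_l\le\sum_{t<n}\mathcal D_t\le\frac{\eta X_1}{1-\theta'}+O(B^2/\eta).$$
For small $\varepsilon$, this forces $X_1=O(B^2/\eta^2)$. On the other hand, $\|\boldsymbol\beta\|\le\|A_1\|B$, so $\gamma_1\ge\kappa b/(2B)$ at every step. The lemma follows. ∎

### C.2 Proof of Theorem 4.1

For each part, we assume that its conclusion fails and verify the hypothesis of Lemma C.1. This contradicts $n>CB^4/\eta^2$ for large $C$.

Write $\|\mathbf z\|_H^2=\mathbf z^\top H\mathbf z$ with $H=\nabla^2R_t(\boldsymbol\beta_t)$. By Assumption 2.1, $\nabla^2R_t\preceq(1+O(\varepsilon))H$ between $\boldsymbol\beta_t$ and $\boldsymbol\beta_{t+1}$. Hence
$$\mathcal D_t\ge-\langle\mathbf g,\boldsymbol\beta^+-\boldsymbol\beta\rangle-\tfrac12(1+O(\varepsilon))\|\boldsymbol\beta^+-\boldsymbol\beta\|_H^2. \tag{16}$$

**Part (i).** Suppose $\eta\lambda_t<k_1$ for all $t<n$. Let $J$ be the Jacobian of $\boldsymbol\beta(W)$. The Hessian of $F_t$ is $J^\top HJ\succeq0$ plus the Hessian of $\langle\mathbf g,\boldsymbol\beta(W)\rangle$, whose diagonal blocks vanish. For $k>l$, test it on $(U_k,U_l)/\sqrt2$, where $U_k,U_l$ are unit perturbations of layers $k$ and $l$. Maximizing over rank-one choices gives
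$$\|A_k\|\,\|W_{k-1}\cdots W_{l+1}\|_{\rm op}\,\|V_l\mathbf g\|\le\lambda. \tag{17}$$

Telescoping the matrix products gives the exact identities
$$\boldsymbol\beta^+-\boldsymbol\beta=-\eta\sum_l\langle A_l^+,A_l\rangle V_l^\top V_l\mathbf g,$$
$$A_l^+-A_l=-\eta\sum_{k>l}\langle A_k^+,A_k\rangle(V_k\mathbf g)^\top W_{k-1}\cdots W_{l+1}.$$
Put $z_l=\langle A_l^+,A_l\rangle\|V_l\mathbf g\|/\|A_l\|$. The second identity and (17) give
$$|z_l-\gamma_l|\le\|A_l^+-A_l\|\,\|V_l\mathbf g\|\le\eta\lambda\sum_{k>l}|z_k|.$$
For small $k_1$, it follows that $\|\mathbf z-\boldsymbol\gamma\|=O(k_1)\|\boldsymbol\gamma\|$.

By the first identity, $-\langle\mathbf g,\boldsymbol\beta^+-\boldsymbol\beta\rangle=\eta\langle\mathbf z,\boldsymbol\gamma\rangle$. The $l$-th term of that identity is the image under $J$ of a perturbation of layer $l$ with norm $\eta|z_l|$. Its $H$-norm is therefore at most $\eta\sqrt\lambda\,|z_l|$. Now (16) gives
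$$\mathcal D_t\ge(1-O(k_1))\,\eta\|\boldsymbol\gamma\|^2.$$
Since $L>1/(1-\theta)$, Lemma C.1 applies when $k_1$ is small.

**Part (ii).** If the conclusion fails, Taylor's theorem for $F_t$ gives
$$\mathcal D_t\ge\eta\Big(1-\frac{\eta\bar\lambda_t}2\Big)\|\boldsymbol\gamma\|^2\ge\eta\Big(\frac1{L(1-\theta)}+\delta\Big)\|\boldsymbol\gamma\|^2,$$
and Lemma C.1 applies.

**Part (iii).** Let $L=2$ and $\alpha=\|W_2\|$. Then
$$\boldsymbol\beta^+-\boldsymbol\beta=-\eta(\alpha^2-\eta\psi)\mathbf g-\eta W_1^\top W_1\mathbf g. \tag{18}$$
The Hessian block of the second layer is $W_1HW_1^\top$. So if the conclusion fails, then $\chi\le\lambda\alpha^2\le2\alpha^2/\eta$. Since $\psi=O(\varepsilon)$ and $\chi\ge\chi^*/2$, we get $\alpha^2-\eta\psi=(1+O(\varepsilon))\alpha^2$. Therefore
$$-\langle\mathbf g,\boldsymbol\beta^+-\boldsymbol\beta\rangle=\eta\big((1+O(\varepsilon))\gamma_1^2+\gamma_2^2\big).$$
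The left side is $O(\varepsilon)$ and $\gamma_1\ge\kappa\alpha$, so $\eta\alpha^2=O(\varepsilon)$.

The two terms of (18) thus have $H$-norms at most $O(\sqrt{\varepsilon\eta})\,\gamma_1$ and $\eta\sqrt\lambda\,\gamma_2$. By (16),
$$\mathcal D_t\ge\eta\big(1-O(\sqrt\varepsilon)\big)\gamma_1^2+\eta\Big(1-\frac{\eta\lambda}2-O(\sqrt\varepsilon)\Big)\gamma_2^2.$$
Failure of the conclusion means $1-\eta\lambda/2>\theta/(1-\theta)+\delta$. For small $\varepsilon$, Lemma C.1 therefore applies with
$$p_1=1-\frac\delta4,\qquad p_2=\frac\theta{1-\theta}+\frac\delta2,$$
whose sum exceeds $1/(1-\theta)$. ∎
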